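\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\LARGE\bf A Short Explicit Solution to the Robust Strictly Positive Real
Synthesis Problem for Polynomial Segments\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}
Let $a(s)$ and $b(s)$ be monic real Hurwitz polynomials of degree $n$. A
theorem of Yu and Wang says that some real polynomial $c(s)$ of degree $n$
makes both $c/a$ and $c/b$ strictly positive real exactly when every convex
combination of $a$ and $b$ is Hurwitz. We give a short proof. It yields $c$ by
a formula, from a square root modulo a polynomial of degree $2n$ and one
nonsingular linear system.

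\head{Keywords}
Strict Positive Realness, Robust Synthesis, Polynomial Segment, Rational
Interpolation, Sums of Squares

\section{Introduction}

Convergence proofs in adaptive control and identification often require a
transfer function to be strictly positive real (SPR). When its denominator is
uncertain, one numerator must serve a whole family of denominators. Dasgupta
and Bhagwat \cite{DB} studied this design problem for interval families, and
Anderson et al.\ \cite{ADK} studied it for convex families. For a segment, the
question is the following.

\medskip
\textit{If all convex combinations of two monic real polynomials $a$, $b$ of
degree $n$ are Hurwitz, can one find a polynomial $c$ of the same degree for
which $c/a$ and $c/b$ are SPR?}
\medskip

After a series of low-degree results, which they survey, Yu and Wang \cite{YW}
gave an affirmative answer for all $n$; see also \cite{YWA}. They intersect two
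regions built from ellipses in coefficient space, and then perturb a common
point twice. The tangency conditions at the center of their argument come from
inductive computations that are not written out in \cite{YW}.

Recently Xiong et al.\ \cite{XXJ} gave a second proof, and reported its
verification in Lean. They suppose that synthesis fails, pass to the first
subsegment on which it fails, and extract finitely many contact points by
convex separation and Carath\'eodory's theorem. They then obtain conflicting
bounds on the degree of the common factor of the even and odd parts of a
limiting numerator, in four cases. A related contact argument is used in
\cite{XDJ} for interval families, where the corresponding statement is false in
high degree.

The proof in this paper is direct. We prescribe the real parts of $c\bar a$ and
$c\bar b$ on the imaginary axis, and solve these two linear equations for $c$.
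The solution is a polynomial when the prescribed data satisfy a congruence
modulo the determinant of the equations. The main idea is to \emph{prescribe
squares} $p^2$ and $q^2$. Nonnegativity is then automatic, and stability of the
segment lets us take a square root of the congruence, which makes it linear in
$(p,q)$. Counting dimensions gives two solutions, and adding the two resulting
numerators gives strict positivity. We need no separation theorem, extremal
configuration, small parameter or induction, and no cases according to parity
or loss of degree.

The individual tools are old. Interpolation at the zeros of a $2\times2$
determinant, combined with a square root, occurs in the simultaneous
stabilization of a segment of plants \cite{Gh,CL}. Finding a solution of small
degree to $q\equiv rp$ is rational interpolation \cite[Chapter 5]{GG}, the
polynomial form of Thue's lemma, which is used in a similar way to prove
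Fermat's two-squares theorem. The integral in Lemma 3 expresses the classical
fact that a nonzero positive real function has relative degree at most one, a
fact also used in \cite[Lemma 4.3]{XXJ}. To our knowledge, the construction
obtained by combining these tools is new. No result from the cited works is
assumed below.

\section{Main Results}

Throughout, $n\ge1$ and $j=\sqrt{-1}$. We write $\partial(f)$ for the degree of
a polynomial $f$, with $\partial(0)=-\infty$, and $\bar f$ for the polynomial
with conjugated coefficients. The set $H^n$ consists of the real polynomials of
degree $n$ whose zeros all lie in $\Re s<0$.

\head{Definition 1} \cite{YW}\ \
A quotient $c/a$ of real polynomials is SPR if $\partial(c)=\partial(a)$, all
zeros of $a$ lie in $\Re s<0$, and $\Re[c(j\omega)/a(j\omega)]>0$ for every
$\omega\in\R$.

\head{Theorem 1}
\textit{Let $a,b\in H^n$ be monic. There is a real polynomial $c$ for which
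$c/a$ and $c/b$ are both SPR if and only if}
\[
a_\lambda:=\lambda b+(1-\lambda)a\in H^n\qquad\text{for all }\lambda\in[0,1].
\]

Necessity is the usual zero exclusion argument. The quantity
$\Re[c(j\omega)\overline{a_\lambda(j\omega)}]$ is affine in $\lambda$ and
positive at $\lambda=0,1$, so no $a_\lambda$ vanishes on the imaginary axis.
The zeros of the monic polynomial $a_\lambda$ move continuously with $\lambda$,
and therefore stay in $\Re s<0$.

For sufficiency, assume from now on that every $a_\lambda$ is in $H^n$. If
$a=b$, take $c=a$. Otherwise fix $\omega_0\in\R$ with
\begin{equation}\label{w0}
\Im\bigl[\,\overline{a(j\omega_0)}\,b(j\omega_0)\bigr]\neq0 .
\end{equation}
Such a frequency exists. If it did not, we would have $a(-s)b(s)=a(s)b(-s)$
identically; since $a(s)$ and $a(-s)$ are coprime, this forces $a\mid b$ and so
$a=b$.

We move $\omega_0$ to infinity. For a complex polynomial $f$ of degree at most
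$n$, put
\[
\hat f(x)=x^n f(j\omega_0+j/x).
\]
This is a linear bijection of the space of such polynomials, since it sends
$(s-j\omega_0)^k$ to $j^kx^{n-k}$. If $f=\prod_{k=1}^n(s-s_k)\in H^n$, then
$\hat f=\prod_{k=1}^n\bigl(j-(s_k-j\omega_0)x\bigr)$. Thus $\hat f$ has degree
$n$ and leading coefficient $f(j\omega_0)$, and its zeros $j/(s_k-j\omega_0)$
have negative imaginary parts. Write
\[
A=\hat a=A_1+jA_2,\qquad B=\hat b=B_1+jB_2,\qquad D=A_1B_2-A_2B_1,
\]
with $A_1,A_2,B_1,B_2\in\R[x]$. On the real line $D=\Im(\bar AB)$, so the
coefficient of $x^{2n}$ in $D$ is the number in (\ref{w0}). We have shown the
following.

\head{Property 1}
\textit{$\partial(A)=\partial(B)=n$ and $\partial(D)=2n$. For each
$\lambda\in[0,1]$, all zeros of $\lambda B+(1-\lambda)A$ lie in $\Im x<0$.}

\medskip
Three lemmas now construct the numerator.

\head{Lemma 1}
\textit{There is $r\in\R[x]$ such that $B\equiv r^2A\pmod D$.}

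\head{Proof}
The polynomials $A_1,A_2$ have no common zero $z$, since $A$ would then vanish
at both $z$ and $\bar z$. The same holds for $B_1,B_2$. Choose $u,v\in\R[x]$
with $uA_1+vA_2=1$, and put $h=uB_1+vB_2$. Then
\[
B_1-hA_1=-vD,\qquad B_2-hA_2=uD,
\]
so $B\equiv hA\pmod D$. Let $z$ be a zero of $D$. Then $h(z)\ne0$, since
otherwise $B_1(z)=B_2(z)=0$. If $z$ is real, then $h(z)>0$, since otherwise
$\lambda B+(1-\lambda)A$ would vanish at $z$ for
$\lambda=1/(1-h(z))\in(0,1)$.

We can therefore choose an analytic square root $\rho_z$ of $h$ near each zero
$z$ of $D$ so that $\rho_{\bar z}(x)=\overline{\rho_z(\bar x)}$; at real zeros
take the positive root. By Hermite interpolation, there is a unique polynomial
$r$ of degree less than $2n$ such that each $r-\rho_z$ vanishes at $z$ to at
least the same order as $D$. The polynomial $\bar r$ meets the same conditions,
so $r$ is real. By construction, $r^2\equiv h\pmod D$. \done

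\medskip
Fix such an $r$. Call a pair $(p,q)$ of real polynomials \emph{admissible} if
\[
q\equiv rp\pmod D .
\]

\head{Lemma 2}
\textit{If $(p,q)$ is admissible and $\partial(p),\partial(q)\le m$, then
\[
C_{p,q}:=\frac{p^2B-q^2A}{jD}
\]
is a polynomial of degree at most $2m-n$, and on the real line}
\[
\Re(C_{p,q}\bar A)=p^2,\qquad \Re(C_{p,q}\bar B)=q^2 .
\]

\head{Proof}
We have $p^2B-q^2A\equiv p^2(B-r^2A)\equiv0\pmod D$, and Property 1 gives the
degree bound. On the real line,
\begin{align*}
D\,\Re(C_{p,q}\bar A)&=\Im\bigl(p^2\bar AB-q^2|A|^2\bigr)=p^2D,\\
D\,\Re(C_{p,q}\bar B)&=\Im\bigl(p^2|B|^2-q^2A\bar B\bigr)=q^2D .
\end{align*}
These are polynomial identities, so $D$ can be cancelled. \done

\head{Lemma 3}
\textit{There are admissible pairs $(p_1,q_1)$, $(p_2,q_2)$ of polynomials of
degree at most $n$ such that
\[
P=p_1^2+p_2^2\qquad\text{and}\qquad Q=q_1^2+q_2^2
\]
are monic of degree $2n$ and positive on $\R$.}

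\head{Proof}
Consider the linear map
\[
T(p,q)=(q-rp)\bmod D
\]
from pairs of real polynomials of degree less than $n$ to real polynomials of
degree less than $2n$. Both spaces have dimension $2n$. Suppose $T(p,q)=0$. By
Lemma 2, $\partial(C_{p,q})\le n-2$. Thus $C_{p,q}/A$ is $O(|x|^{-2})$ at
infinity, and it has no pole in $\Im x\ge0$. Closing the contour in the upper
half-plane gives
\[
0=\Re\int_{-\infty}^{\infty}\frac{C_{p,q}(x)}{A(x)}\,dx
 =\int_{-\infty}^{\infty}\frac{p(x)^2}{|A(x)|^2}\,dx .
\]
Hence $p=0$. Then $D\mid q$, so $q=0$ as well. Therefore $T$ is bijective.

Since $T$ is onto, each of the pairs $(x^n,0)$ and $(0,x^n)$ can be made
admissible by adding a pair of polynomials of degree less than $n$. Call the
results $(p_1,q_1)$ and $(p_2,q_2)$. Then $P$, $Q$ and $p_1q_2-p_2q_1$ are
monic of degree $2n$. Writing $q_k=rp_k+Dw_k$ with $w_k\in\R[x]$, we get
\begin{equation}\label{det}
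p_1q_2-p_2q_1=D\,(p_1w_2-p_2w_1).
\end{equation}
Comparing degrees shows that $p_1w_2-p_2w_1$ is a nonzero constant. So
$p_1,p_2$ have no common zero, and $P>0$ on $\R$.

If $q_1,q_2$ had a common real zero $z$, then (\ref{det}) would give $D(z)=0$.
It would follow that $r(z)p_1(z)=r(z)p_2(z)=0$, hence $r(z)=0$, and hence
$B(z)=0$ by Lemma 1. This contradicts Property 1. So $Q>0$ on $\R$. \done

\head{Proof of sufficiency in Theorem 1}
Take the pairs of Lemma 3 and put
\begin{equation}\label{formula}
C=C_{p_1,q_1}+C_{p_2,q_2}=\frac{PB-QA}{jD}.
\end{equation}
By Lemma 2, $\partial(C)\le n$, and $\Re(C\bar A)=P$, $\Re(C\bar B)=Q$ on $\R$.
Let $\gamma$ be the complex polynomial of degree at most $n$ with
$\hat\gamma=C$. Substituting $x=1/(\omega-\omega_0)$ gives, for real
$\omega\ne\omega_0$,
\begin{equation}\label{back}
\Re\bigl[\gamma(j\omega)\overline{a(j\omega)}\bigr]
=(\omega-\omega_0)^{2n}\,P\Bigl(\frac1{\omega-\omega_0}\Bigr)>0 .
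\end{equation}
At $\omega=\omega_0$ the left side equals $1$ by continuity, since $P$ is monic
of degree $2n$. Thus $\Re(\gamma/a)>0$ on the whole imaginary axis. The same
argument with $Q$ gives $\Re(\gamma/b)>0$ there.

Finally, let $c=(\gamma+\bar\gamma)/2$, a real polynomial. Comparing the
coefficients of $\omega^{2n}$ in (\ref{back}) shows that the coefficient of
$s^n$ in $c$ is $P(0)>0$. Hence $\partial(c)=n$. Since $a$ is real,
\[
\Re\frac{c(j\omega)}{a(j\omega)}
=\frac12\Re\frac{\gamma(j\omega)}{a(j\omega)}
+\frac12\Re\frac{\gamma(-j\omega)}{a(-j\omega)}>0\qquad(\omega\in\R),
\]
and likewise for $b$. So $c/a$ and $c/b$ are both SPR. \done

\head{Remark 1}
The proof is also a design procedure. Choose $\omega_0$, find the zeros of $D$,
and interpolate $\sqrt h$ there to obtain $r$. Solve the $2n\times2n$ linear
system given by $T$ for two right-hand sides, and read off $c$ from
(\ref{formula}). When the zeros of $D$ are simple, admissibility just says that
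$q(z)=\rho_z(z)p(z)$ at each of them. Repeated zeros of $D$ and common factors
of $a$ and $b$ are covered by the proof as it stands.

\head{Remark 2}
The same $c$ makes $c/a_\lambda$ SPR for every $\lambda\in[0,1]$, because
$\Re[c(j\omega)\overline{a_\lambda(j\omega)}]$ is affine in $\lambda$. Dividing
$c$ by $P(0)$ gives a monic numerator, as in the formulation of \cite{XXJ}.

\head{Remark 3}
Theorem 1 holds for all $a,b\in H^n$, monic or not. Neither of its two
conditions changes if $a$ and $b$ are multiplied by nonzero constants of the
same sign, and this settles the case where the leading coefficients have the
same sign. If they have opposite signs, then $a(0)b(0)<0$, and both conditions
fail at $s=0$.

\section{Conclusions}

We have given a short, self-contained proof of the theorem of Yu and Wang that
a Hurwitz segment of real polynomials of degree $n$ has a common SPR numerator
of degree $n$. The hypotheses play separate roles. Stability of the interior of
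the segment is needed only to obtain a real square root in Lemma 1. Stability
of the endpoints makes the linear system of Lemma 3 nonsingular, and two of its
solutions give the numerator through formula (\ref{formula}).

\end{document}
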